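# A short proof of exact recovery for convex, corrected K-means

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Royer's exact recovery theorem for the corrected semidefinite relaxation of K-means. The observations are independent and subgaussian, share a common mean within each group, and form groups of at least three points. The estimator, the separation rate and the order $1/n$ of the failure probability are those of the original theorem. The optimization step follows from the inequality $B^2\preccurlyeq B$, the correction is controlled by exchanging two indices, and the noise by two elementary tail bounds and a net. The same argument covers the trace-penalized estimator when the penalty lies in the appropriate range. For means that vary within groups, we show that one term of the original condition is too small, and we prove the theorem with that term replaced.

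## 1 Introduction

Peng and Wei [2007] relaxed K-means into a semidefinite program. In high dimension this program is biased when the noise level varies between observations. Adapting a construction of Bunea et al. [2016], Royer [2017a,b] subtracts a data-driven diagonal matrix from the Gram matrix. He proves that the corrected program recovers the partition exactly, under a separation condition governed by an effective dimension.

The original proof splits the objective into a signal term and five noise terms. Four of these go through a matrix inequality imported from Bunea et al. [2016]. The proof also needs concentration of the noise Gram matrix about its expectation, and a separate result showing that the correction estimates this expectation. Giraud and Verzelen [2018] rederive the recovery condition from a stronger partial recovery theorem, and quote Royer for the correction.

Another line of work treats the uncorrected program by constructing a dual certificate [Awasthi et al., 2014, Iguchi et al., 2015, Li et al., 2017]. For isotropic Gaussian noise it yields sharp constants [X. Chen and Yang, 2020, J. Chen and Yang, 2026], which we do not pursue.

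Our proof rests on two observations.

- Subtracting a multiple of the identity makes the noise matrix negative definite. The inequality $B^2\preccurlyeq B$ then bounds the loss of any competitor from below by a sum of nonnegative terms. This gives optimality and uniqueness together, with no dual certificate and no auxiliary matrix inequality.
- The correction approximates the *realized* squared norm of each noise vector. So the diagonal of the noise Gram matrix cancels, and it never has to concentrate. What remains are inner products of independent vectors.

Apart from Chernoff's bound, the only result we quote is the standard net bound for an operator norm.

Several ingredients are borrowed. Working in the primal through an operator norm and group averages of the noise is the strategy of Bunea et al. [2016] and Royer [2017a], the closest earlier work. So is testing a selected neighbour against points of the two groups concerned. The multiple of the identity is the Lagrange multiplier of the trace constraint in the dual proofs. Gram matrices without their diagonal are used by Abbe et al. [2020], among others. Their decoupling follows Vershynin [2012], and the Gaussian integration in B.4 follows Hsu et al. [2012]. We have not seen the use of $B^2\preccurlyeq B$ in Lemma 1, or the exchange argument in Lemma 2, in earlier work on this problem.

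**Notation.** We write $|v|$ for the Euclidean norm. For matrices, $|\cdot|_{op}$, $|\cdot|_F$ and $|\cdot|_\infty$ are the operator, Frobenius and entrywise maximum norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius product. The symbols $\preccurlyeq,\prec$ refer to the semidefinite order, and $B\geqslant0$ is entrywise. The symbol $\lesssim$ hides an absolute constant, and $0/0:=0$.

## 2 Latent model and corrected K-means

Let $X_1,\dots,X_n\in\mathbb R^p$ be the rows of $X$. Let $\mathcal G=\{G_1,\dots,G_K\}$ be a partition of $[n]$ with $K\ge2$ and smallest group size $m$. Write $a\sim b$ when $a$ and $b$ lie in the same group. For $\Sigma\succcurlyeq0$, write $U\sim\mathrm{subg}(\Sigma)$ if $\mathbf E\,e^{\langle v,U\rangle}\le e^{v^T\Sigma v/2}$ for all $v$.

**Model $(\alpha)$.** For $a\in G_k$, we have $X_a=\mu_k+E_a$, where the $\mu_k$ are distinct and the $E_a\sim\mathrm{subg}(\Sigma_a)$ are independent.

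The relevant quantities are

$$\Delta:=\min_{k\ne l}|\mu_k-\mu_l|,\quad \sigma^2:=\max_a|\Sigma_a|_{op},\quad \mathcal V^2:=\max_a|\Sigma_a|_F,\quad \gamma^2:=\max_a\operatorname{Tr}\Sigma_a,\quad r_*:=\frac{\gamma^2}{\sigma^2}.$$

The partition is encoded by the matrix $B^*$ with $B^*_{ab}=1/|G_k|$ if $a,b\in G_k$, and $B^*_{ab}=0$ if $a\not\sim b$. It is an orthogonal projection, and it belongs to both sets

$$\underline{\mathcal C}:=\{B\in\mathbb R^{n\times n}:\ B=B^T,\ B\succcurlyeq0,\ B\geqslant0,\ B1_n=1_n\},\qquad \mathcal C:=\{B\in\underline{\mathcal C}:\operatorname{Tr}B=K\}.$$

The correction is built from the dissimilarity

$$V(a,b):=\max_{c,d\notin\{a,b\}}\Big|\Big\langle X_a-X_b,\frac{X_c-X_d}{|X_c-X_d|}\Big\rangle\Big|.$$

Given $a$, let $b_1$ minimize $V(a,b)$ over $b\ne a$, and let $b_2$ minimize it over $b\notin\{a,b_1\}$. Ties are broken arbitrarily. The diagonal matrix $\widehat\Gamma$ and the estimator $\widehat B$ are defined by

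$$\widehat\Gamma_{aa}:=\langle X_a-X_{b_1},X_a-X_{b_2}\rangle,\qquad \widehat B\in\operatorname*{argmax}_{B\in\mathcal C}\ \langle XX^T-\widehat\Gamma,B\rangle. \tag{1}$$

## 3 Exact recovery under the latent model

Set

$$R:=\sigma^2(n+m\log n)+\mathcal V^2\sqrt{n+m\log n}+\gamma\sigma\sqrt{\log n}.$$

**Theorem 1** (Royer). *There is an absolute constant $c_0$ such that the following holds. Under model $(\alpha)$, if $m>2$ and*

$$m\Delta^2\ge c_0R, \tag{2}$$

*then with probability at least $1-1/n$, $B^*$ is the unique maximizer in (1).*

Since $\mathcal V^2\le\gamma\sigma=\sigma^2\sqrt{r_*}$, condition (2) holds as soon as

$$m\Delta^2\ge 2c_0\,\sigma^2\Big(n+m\log n+\sqrt{r_*(n+m\log n)}\Big).$$

This is the form stated in Royer [2017b, (12)]. Condition (2) is the finer form of Royer [2017a, Theorem 1] for model $(\alpha)$.

**Idea of the proof.** Let $E$ have rows $E_a$, and let $W=EE^T-\widehat\Gamma-\kappa I$, with $\kappa$ large enough that $W\prec0$. This shift does not change the maximizers over $\mathcal C$. The function $B\mapsto\langle W,B^2\rangle$ is strictly concave. It lies above $\langle W,B\rangle$ on the feasible set and agrees with it at $B^*$. Its tangent at $B^*$ therefore bounds the noise part of the objective. That tangent involves only $WB^*$, whose entries are averages over groups, and these are small compared with $\Delta^2$.

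**On the noise assumption.** The coordinates of $E_a$ need not be independent. For example, $E_a=\xi_ag_a$ is $\mathrm{subg}(I_p)$ when $g_a$ is standard Gaussian and $\xi_a$ is an independent Bernoulli$(1/2)$ variable. Here $|E_a|^2$ deviates from its mean by order $p$. An argument that compares $\widehat\Gamma$ with $\mathbf E[EE^T]$ must exclude such noise, as Giraud and Verzelen [2018] do through their Assumption A1. Comparing $\widehat\Gamma_{aa}$ with $|E_a|^2$ needs no such restriction.

## 4 When the number of groups is unknown

The trace constraint can be replaced by a penalty:

$$\widehat B_\kappa\in\operatorname*{argmax}_{B\in\underline{\mathcal C}}\ \langle XX^T-\widehat\Gamma,B\rangle-\kappa\operatorname{Tr}B. \tag{3}$$

Set $R_0:=\sigma^2n+\mathcal V^2\sqrt n+\gamma\sigma\sqrt{\log n}$, so that $R_0\le R$.

**Theorem 2** (Royer). *There is an absolute constant $c_1$ such that the following holds under the assumptions of Theorem 1. With probability at least $1-1/n$, $B^*$ is the unique maximizer in (3) simultaneously for all $\kappa$ with*

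$$c_1R_0<\kappa\le m\Delta^2/64. \tag{4}$$

In particular, $\kappa$ may depend on the data. We prove Theorem 2 first, and Theorem 1 follows at once.

## 5 The generalized model

**Model $(\beta)$.** For $a\in G_k$, we have $X_a=\mu_k+M_a+E_a$, where $\mu_k$ and $E_a$ are as in $(\alpha)$ and the $M_a$ are deterministic with $|M_a|\le\delta$.

Let $M$ be the matrix with rows $M_a$. For this model, Royer [2017a] adds $\gamma\delta+\delta^2(\sqrt n+m)$ to the rate $R$. The term $\delta^2\sqrt n$ also appears in Royer [2017b, (16)]. It is too small, so that statement cannot be proved as written.

**Proposition 1.** *For every even $n\ge14$, there is a noiseless instance of $(\beta)$ with $p=1$, $K=m=3$, $\delta=1$, $m\Delta^2=n$ and $|M|_{op}^2=n-6$, in which $B^*$ is not a maximizer in (1).*

The term comes from the bound $|MM^T|_{op}\le\delta^2\sqrt n$, used in Appendix B.2.1 of the arXiv version of Royer [2017a]. In general one only has $|MM^T|_{op}\le\delta^2n$. Keeping the operator norm itself gives a correct statement.

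**Theorem 3.** *There is an absolute constant $c_2$ such that the following holds. Under model $(\beta)$, if $m>2$ and*

$$m\Delta^2\ge c_2\big(R+\gamma\delta+m\delta^2+|M|_{op}^2\big), \tag{5}$$

*then with probability at least $1-1/n$, $B^*$ is the unique maximizer in (1).*

When $|M|_{op}^2\lesssim\delta^2\sqrt n$, this gives the condition of Royer [2017a].

## 6 Conclusion

Exact recovery by corrected K-means reduces to one matrix inequality, one deterministic property of the correction, and a union bound. The argument gives the original rate under model $(\alpha)$, with $K$ known or with a suitable trace penalty. Under model $(\beta)$, it gives the rate of Royer [2017a] with $\delta^2\sqrt n$ replaced by $|M|_{op}^2$.

## References

E. Abbe, J. Fan and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. arXiv:2006.14062, 2020.

P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward. Relax, no need to round: integrality of clustering formulations. arXiv:1408.4045, 2014.

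F. Bunea, C. Giraud, M. Royer and N. Verzelen. PECOK: a convex optimization approach to variable clustering. arXiv:1606.05100, 2016.

J. Chen and Y. Yang. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.

X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194, 2020.

C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Math. Stat. Learn.*, 1:317–374, 2018.

D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17, 2012.

T. Iguchi, D. G. Mixon, J. Peterson and S. Villar. Probably certifiably correct k-means clustering. arXiv:1509.07983, 2015.

X. Li, Y. Li, S. Ling, T. Strohmer and K. Wei. When do birds of a feather flock together? k-means, proximity, and conic programming. arXiv:1710.06008, 2017.

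J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18(1):186–205, 2007.

M. Royer. Adaptive clustering through semidefinite programming. *Advances in Neural Information Processing Systems 30*, 2017a. arXiv:1705.06615.

M. Royer. Point clustering with a convex, corrected K-means. Slides presenting the results of [2017a], cited as 2017b.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012. arXiv:1011.3027.

## Appendix A: Intermediate results

Let $Y$ be the matrix with rows $Y_a=\mu_k$ for $a\in G_k$, and let $F:=X-Y$. Under model $(\alpha)$, $F=E$. Let $H$ be the matrix $FF^T$ with its diagonal set to zero. We use four bounds on the noise, with nonnegative parameters $\tau,\rho,\varepsilon,\lambda$.

- **(N1)** $|\langle F_a,v\rangle|\le\tau|v|$ for all $a$ and all differences $v$ of two points of $\{\mu_1,\dots,\mu_K\}\cup\{X_c:c\ne a\}$.
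- **(N2)** $|F_a|\le\rho$ for all $a$.
- **(N3)** $|HB^*|_\infty\le\varepsilon$.
- **(N4)** $|H|_{op}\le\lambda$.

Note that (N1) applies to $v=F_c$ for $c\neq a$. The first two lemmas below are deterministic.

### A.1 A criterion for exact recovery

**Lemma 1.** *Let $D$ be a symmetric matrix such that $W:=FF^T-D\prec0$. Suppose that*

$$\tfrac12|Y_a-Y_b|^2+2\langle F_a,Y_a-Y_b\rangle\ge4|WB^*|_\infty\qquad\text{for all }a\not\sim b. \tag{6}$$

*Then $B^*$ is the unique maximizer of $\langle XX^T-D,B\rangle$ over $\underline{\mathcal C}$.*

### A.2 What the correction estimates

**Lemma 2.** *If $m>2$ and (N1), (N2) hold, then $\big|\widehat\Gamma_{aa}-|F_a|^2\big|\le43\tau\rho$ for all $a$.*

### A.3 Size of the noise

Let $\psi(s):=2\mathcal V^2\sqrt s+3\sigma^2s$.

**Lemma 3.** *Under model $(\alpha)$ with $m>2$, the bounds (N1)–(N4) hold with probability at least $1-1/n$ for*

$$\tau=\sigma\sqrt{10\log n},\qquad\rho=\sqrt{2\gamma^2+2\tau^2},\qquad\varepsilon=\psi(5\log n)/\sqrt m,\qquad\lambda=4\psi(4n).$$

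## Appendix B: Proofs

### B.1 Proof of Theorems 1 and 2

Suppose that (N1)–(N4) hold and that

$$\Delta\ge8\tau,\qquad\Delta^2\ge32\varepsilon,\qquad\lambda+43\tau\rho<\kappa\le m\Delta^2/64. \tag{7}$$

We apply Lemma 1 with $D=\widehat\Gamma+\kappa I$. By Lemma 2,

$$W=H+J-\kappa I,\qquad\text{where $J$ is diagonal and }|J|_\infty\le43\tau\rho.$$

Hence $W\preccurlyeq(\lambda+43\tau\rho-\kappa)I\prec0$. The entries of $B^*$ are at most $1/m$, so

$$|WB^*|_\infty\le\varepsilon+2\kappa/m\le\Delta^2/16.$$

For $a\not\sim b$, put $d=|Y_a-Y_b|\ge\Delta\ge8\tau$. By (N1), the left side of (6) is at least $d^2/2-2\tau d\ge\Delta^2/4$. So (6) holds, and $B^*$ is the unique maximizer in (3).

The values in Lemma 3 satisfy

$$m\tau^2\lesssim R,\qquad m\varepsilon\lesssim R,\qquad\lambda+43\tau\rho\lesssim R_0.$$

For large enough $c_0$ and $c_1$, conditions (2) and (4) therefore imply (7). This proves Theorem 2.

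Taking also $c_0>64c_1$ makes the interval (4) nonempty. The penalty is constant on $\mathcal C$, and $B^*\in\mathcal C\subset\underline{\mathcal C}$, so Theorem 1 follows. ∎

### B.2 Proof of Lemma 1

Let $B\in\underline{\mathcal C}$ with $B\ne B^*$. Since $B$ is stochastic and positive semidefinite, its eigenvalues lie in $[0,1]$, so $B\succcurlyeq B^2$. Using $(B^*)^2=B^*$, we get

$$B-B^*\ \succcurlyeq\ B^2-B^*=(B-B^*)^2-(I-B)B^*-B^*(I-B).$$

Take the inner product with $-W\succ0$. The square is positive semidefinite and nonzero, so

$$\langle W,B^*-B\rangle>2\langle WB^*,I-B\rangle.$$

Now $XX^T-D=YY^T+FY^T+YF^T+W$ and $B^*Y=Y$. Therefore

$$\begin{aligned}\langle XX^T-D,\,B^*-B\rangle&>\langle YY^T+2FY^T+2WB^*,\ I-B\rangle\\&=\sum_{a,b}B_{ab}\Big[\tfrac12|Y_a-Y_b|^2+2\langle F_a,Y_a-Y_b\rangle+2(WB^*)_{aa}-2(WB^*)_{ab}\Big].\end{aligned}$$

The equality uses only that $B$ is symmetric with unit row sums. If $a\sim b$, then $Y_a=Y_b$ and columns $a$ and $b$ of $B^*$ coincide, so the bracket is zero. If $a\not\sim b$, the bracket is nonnegative by (6). Since $B\geqslant0$, the sum is nonnegative. ∎

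### B.3 Proof of Lemma 2

By Cauchy–Schwarz, (N1) also holds with $\rho$ in place of $\tau$, so we may assume $\tau\le\rho$. Fix $a$, and call $b\ne a$ a *neighbour* if $V(a,b)\le2\tau$.

If $b\sim a$ and $b\neq a$, then $X_a-X_b=F_a-F_b$, so $b$ is a neighbour by (N1). There are at least two such indices. Hence $b_1$ and $b_2$ are neighbours too.

*Every neighbour $b$ satisfies $|X_a-X_b|\le5\rho$.* This is clear if $b\sim a$. Otherwise pick $c\sim a$ and $d\sim b$ outside $\{a,b\}$. The vector $X_a-X_b$ is within $4\rho$ of $X_c-X_d$, so its component orthogonal to $X_c-X_d$ has norm at most $4\rho$. Its parallel component has norm at most $V(a,b)\le2\rho$. The claim follows from $4^2+2^2\le5^2$.

*Exchanging neighbours.* Let $g(b,c):=\langle X_a-X_b,X_a-X_c\rangle$, which is symmetric in $b$ and $c$. For neighbours $b,c,c'$ with $b\notin\{c,c'\}$,

$$|g(b,c)-g(b,c')|=|\langle X_a-X_b,X_{c'}-X_c\rangle|\le V(a,b)\,|X_{c'}-X_c|\le20\tau\rho.$$

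Choose two distinct indices $c_1,c_2\neq a$ in the group of $a$, labelled so that $c_2\ne b_1$. The two exchanges $(b_1,b_2)\to(b_1,c_2)\to(c_1,c_2)$ give

$$|\widehat\Gamma_{aa}-g(c_1,c_2)|\le40\tau\rho.$$

Finally,

$$g(c_1,c_2)-|F_a|^2=\langle F_{c_1},F_{c_2}\rangle-\langle F_a,F_{c_1}\rangle-\langle F_a,F_{c_2}\rangle,$$

and each of these three terms is at most $\tau\rho$ in absolute value. ∎

### B.4 Proof of Lemma 3

*Two tail bounds.* Let $U\sim\mathrm{subg}(\Sigma)$, let $v$ be independent of $U$, and let $s>0$. Then

$$\mathbf P\big(\langle U,v\rangle^2>2s\,v^T\Sigma v\big)\le2e^{-s}, \tag{8}$$

$$\mathbf P\big(|U|^2>2\operatorname{Tr}\Sigma+4s|\Sigma|_{op}\big)\le e^{-s}. \tag{9}$$

The first is Chernoff's bound, conditionally on $v$. For the second, the case $\Sigma=0$ is trivial, so rescale to $|\Sigma|_{op}=1$. With $g$ an independent standard Gaussian vector,

$$\mathbf E\,e^{|U|^2/4}=\mathbf E\,e^{\langle U,g\rangle/\sqrt2}\le\mathbf E\,e^{g^T\Sigma g/4}=\det(I-\Sigma/2)^{-1/2}\le e^{\operatorname{Tr}\Sigma/2},$$

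because $(1-u)^{-1/2}\le e^u$ on $[0,1/2]$. Markov's inequality gives (9).

*Inner products.* For fixed $x,y\in\mathbb R^n$ with disjoint supports, we claim that

$$\mathbf P\big(|x^TEE^Ty|>|x||y|\,\psi(s)\big)\le3e^{-s}. \tag{10}$$

We may assume $|x|=|y|=1$. The vectors $U=E^Tx$ and $U'=E^Ty$ are independent and subgaussian, with matrices $\Sigma=\sum_a x_a^2\Sigma_a$ and $\Sigma'=\sum_a y_a^2\Sigma_a$. The vector $\Sigma^{1/2}U'$ is $\mathrm{subg}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})$. This last matrix has trace $\langle\Sigma,\Sigma'\rangle\le\mathcal V^4$ and operator norm at most $\sigma^4$. By (8) and then (9), with probability at least $1-3e^{-s}$,

$$\langle U,U'\rangle^2\le2s\,|\Sigma^{1/2}U'|^2\le2s(2\mathcal V^4+4\sigma^4s)\le\psi(s)^2.$$

*The bounds (N1)–(N3).* Take $s=5\log n$. For each $a$, (N1) involves at most $n^2$ vectors $v$ up to sign, all independent of $E_a$, so (8) applies. The bound (N2) follows from (9). For (N3), if $b\in G_l$ then

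$$(HB^*)_{ab}=x^TEE^Ty\qquad\text{with }x=1_{\{a\}},\quad y=1_{G_l\setminus\{a\}}/|G_l|.$$

Here $|y|\le1/\sqrt m$, so (10) applies.

*The bound (N4).* There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $|A|_{op}\le2\max_{x\in\mathcal N}|x^TAx|$ for every symmetric $n\times n$ matrix $A$ [Vershynin, 2012, Lemmas 5.2 and 5.4]. Write $x_S$ for $x$ with its coordinates outside $S$ set to zero. An ordered pair of distinct indices lies in $S\times S^c$ for exactly a quarter of the sets $S\subset[n]$. Hence

$$x^THx=\frac4{2^n}\sum_{S\subset[n]}x_S^TEE^Tx_{S^c}.$$

Apply (10) with $s=4n$ to the at most $18^n$ pairs $(x_S,x_{S^c})$ with $x\in\mathcal N$. Since $|x_S||x_{S^c}|\le1/2$, we obtain $|H|_{op}\le4\psi(4n)$.

The total failure probability is at most

$$(2n^3+n+3n^2)\,n^{-5}+3(18e^{-4})^n. \tag{11}$$

This is less than $1/n$, because $n\ge6$ and $18e^{-4}<1/3$. ∎

Theorems 1 and 2 are now proved. The remaining two proofs concern model $(\beta)$ only.

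### B.5 Proof of Theorem 3

Now $F=M+E$. Let $\tau,\rho,\varepsilon,\lambda$ be the values in Lemma 3, and put $\theta=|M|_{op}$. As in B.4, (N1) and (N2) hold with $\tau'=\tau+\delta$ and $\rho'=\rho+\delta$.

For fixed $x,y$, two applications of (8) show that, with probability at least $1-4e^{-s}$,

$$|x^T(FF^T-EE^T)y|\le|M^Tx||M^Ty|+\sigma\sqrt{2s}\,\big(|x||M^Ty|+|y||M^Tx|\big).$$

Add this to each use of (10) in B.4. The pairs used for (N3) satisfy $|x|,|y|\le1$ and $|M^Tx|,|M^Ty|\le\delta$. For those used for (N4), we use $|M^Tz|\le\theta|z|$. Thus (N3) and (N4) hold with

$$\varepsilon'=\varepsilon+\delta^2+2\tau\delta,\qquad\lambda'=\lambda+4\theta^2+8\theta\sigma\sqrt{8n}.$$

The two factors $3$ in (11) become $7$, and the total is still less than $1/n$ for $n\ge6$.

Each of $m\tau'^2$, $m\varepsilon'$ and $\lambda'+43\tau'\rho'$ is $\lesssim R+\gamma\delta+m\delta^2+\theta^2$. For $c_2$ large enough, (5) therefore implies (7) for the primed parameters, with $\kappa=m\Delta^2/64$. The argument of B.1 concludes. ∎

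### B.6 Proof of Proposition 1

Take $\Delta=\sqrt{n/3}$ and centres $0,\Delta,2\Delta$. The group $G_1$ has three points at $0$, and $G_2$ has three points at $\Delta$. The group $G_3$ has $n-6$ points, half at $2\Delta-1$ and half at $2\Delta+1$. Then $|M|_{op}^2=n-6$.

Here $V(a,b)=|X_a-X_b|$, and every value occurs at least three times, so $\widehat\Gamma=0$. At the matrix of any partition, the objective in (1) thus equals $|X|_F^2$ minus the within-group sum of squares.

For $\mathcal G$, this sum is $n-6$. Merging $G_1$ with $G_2$ and splitting $G_3$ into its two halves gives another partition into three groups. Its sum is $6(\Delta/2)^2=n/2<n-6$, so $B^*$ is not a maximizer. ∎
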